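# The Nonparanormal without the Model: A Sharp Oracle Inequality for Normal Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparanormal is fitted by making each variable normal and then estimating a correlation matrix. If the model is wrong, other transformations can fit the joint distribution better. We determine how much better. For every distribution and every nonparanormal competitor whose latent covariance has condition number $\kappa$, the Kullback–Leibler loss of the normal-scores fit is at most $(1+\kappa)^2/(4\kappa)$ times that of the competitor. The factor does not depend on the dimension, and it is optimal for every $\kappa$. It comes from a new inequality that bounds the divergence between two copulas by the divergence between the joint distributions. We deduce risk and norm bounds for the Winsorized graphical lasso that assume only continuous marginals.

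**Keywords:** Gaussian copula, misspecification, persistency, Kantorovich inequality, optimal transport, graphical lasso

## 1. Introduction

Ordinary least squares ignores correlation among the errors, and the worst-case cost of doing so is known exactly. If the error covariance has condition number $\kappa$, the variance of an estimated coefficient exceeds that of generalized least squares by at most the Kantorovich factor
$$K(\kappa)=\frac{(1+\kappa)^2}{4\kappa}$$
(Magness and McGuire, 1962).

The nonparanormal estimator of Liu, Lafferty and Wasserman (2009) also ignores dependence in its first step. It chooses the transformation of each variable from that variable's marginal distribution alone. If the copula is Gaussian, these are the right transformations. Otherwise it can pay to fit the marginals incorrectly in order to fit the joint distribution better. We ask how far the method can fall short of the best nonparanormal. Since each of the $p$ transformations can be improved, one might expect the worst ratio of losses to grow with $p$. We show that it is $K(\kappa)$. Figure 1 summarizes the parallel.

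| | Regression | Graphical models |
|---|---|---|
| Fit that ignores dependence | ordinary least squares | normal scores |
| Best fit | generalized least squares | best nonparanormal |
| Loss | variance | Kullback–Leibler divergence |
| Worst ratio | $K(\kappa)$ | $K(\kappa)$ (this paper) |

*Figure 1: The cost of ignoring dependence in two problems.*

The question comes from the persistency theorem of Liu et al. (2009), which compares their estimator with the best monotone transformations when the model may be false. As we explain in Section 2, that theorem does not settle it. Other work on the model concerns the accuracy of the estimated scores and latent correlations. It includes efficiency in fixed dimension (Klaassen and Wellner, 1997) and high dimensional rates for rank correlations (Liu et al., 2012; Xue and Zou, 2012) and normal scores (Mai et al., 2023; Zhao, 2026).

Under misspecification, two-stage copula estimators converge to a pseudo-true parameter (Chen and Fan, 2006). In parametric models this differs from the limit of full maximum likelihood (Ko and Hjort, 2019). Giordani et al. (2009) observe empirically that making the marginals normal can make a distribution harder to fit, and Hothorn (2024) shows that joint fitting of the nonparanormal is nonconvex. Closest to our setting, Sei and Matsumoto (2019) study the *profile divergence*, the infimum over marginals of the divergence between laws with two given copulas. Our main theorem places this quantity within a factor $K(\kappa)$ of the divergence between the copulas when the second is Gaussian. The case $\kappa=1$ is the classical decomposition behind Gaussianization (Chen and Gopinath, 2000). For $\kappa>1$ we know of no earlier bound of this kind, with any constant.

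Sections 2 and 3 define the risk and the population version of the fit, and Section 4 gives the estimator. The results are stated in Section 5, illustrated in Section 6, and proved in Section 7.

## 2. Risk under Misspecification

Write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $h$ for differential entropy, and $\gamma_\Sigma$ for $N(0,\Sigma)$. A random vector may stand for its law. Throughout, $\Sigma$ is positive definite, $\Omega=\Sigma^{-1}$, and $\kappa(\Sigma)$ is the ratio of the extreme eigenvalues of $\Sigma$.

A law $P$ on $\mathbb R^p$ with continuous marginal distribution functions has a unique copula $C_P$. Let $C_\Sigma$ be the copula of $\gamma_\Sigma$. We call $Q$ *nonparanormal* if its marginals are continuous and $C_Q=C_\Sigma$ for some $\Sigma$. Such a $\Sigma$ is determined up to diagonal rescaling, and we put
$$K_Q=\inf\{K(\kappa(\Sigma)):\ C_\Sigma=C_Q\}.$$

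The loss from using $Q$ to predict $X\sim P$ is $D(P\|Q)$. An estimator $\hat Q_n$ is *persistent with factor $a$* over a class $\mathcal Q_n$ if
$$D(P\|\hat Q_n)\le a\inf_{Q\in\mathcal Q_n}D(P\|Q)+o_P(1).$$
Ordinary persistency is the case $a=1$.

Suppose that $Q$ is carried to $\gamma_\Sigma$ by smooth increasing maps $f_j$. Up to a term that depends only on $P$, its loss is
$$\tfrac12\operatorname{tr}\big(\Omega\,\mathbb E f(X)f(X)^T\big)-\tfrac12\log\det\Omega-\sum_j\mathbb E\log f_j'(X_j).$$
The risk in Section 5 of Liu et al. (2009) omits the last term. Without it the risk is minimized by $f\equiv0$, which belongs to their comparison class. Their proof also treats the Winsorized transformations as minimizers of the empirical risk, which they are not. We therefore work with the full loss.

## 3. The Normal-Scores Fit

Let $X\sim P$ have continuous marginal distribution functions $F_j$. Its normal scores are $Z_j=\Phi^{-1}(F_j(X_j))$, with correlation matrix $R=\mathbb EZZ^T$. Let $P_\Sigma$ be the law with the marginals of $P$ and the copula $C_\Sigma$. Any method that first estimates the marginals consistently and then fits a Gaussian copula aims at a law of this form. Write $\mathrm{TC}(P)=D(C_P\|C_I)$ for the total correlation.

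**Lemma 3.1.** *For every correlation matrix $\Sigma$,*
$$D(P\|P_\Sigma)=D(C_P\|C_\Sigma)=\mathrm{TC}(P)+\tfrac12\{\operatorname{tr}(\Omega R)-p-\log\det\Omega\}.\tag{1}$$
*If $\mathrm{TC}(P)<\infty$, then $R$ is positive definite and (1) is minimized at $\Sigma=R$.*

*Proof.* The normal-score map is almost surely invertible under both $P$ and $P_\Sigma$, so both divergences equal $D(Z\|\gamma_\Sigma)$. Add the expected log ratio of the densities of $\gamma_I$ and $\gamma_\Sigma$ to $D(Z\|\gamma_I)$ to get (1). If $\mathrm{TC}(P)<\infty$, then $Z$ has a density, so $R$ is positive definite. The value at $\Sigma$ exceeds the value at $R$ by $D(\gamma_R\|\gamma_\Sigma)$. ∎

We call $P_R$ the *normal-scores fit*. Our task is to compare it with nonparanormals that have other marginals.

## 4. Estimation Method

Given $n\ge4$ independent observations $X^{(i)}\sim P$, fix $\delta\in[1/n,1/4]$. Let $\tilde F_j$ be the empirical distribution function of the $j$th variable, truncated to $[\delta,1-\delta]$. Let $\hat R$ be the sample correlation matrix of the scores $\Phi^{-1}(\tilde F_j(X^{(i)}_j))$. Define
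$$\hat\Omega=\operatorname*{arg\,min}_{\Omega\succ0}\big\{\operatorname{tr}(\Omega\hat R)-\log\det\Omega+\lambda\|\Omega\|_1\big\},\qquad\|\Omega\|_1=\sum_{j\ne k}|\Omega_{jk}|.$$
This is the estimator of Liu et al. (2009), with the input scaled to have unit diagonal. They take $\delta=1/(4n^{1/4}\sqrt{\pi\log n})$.

For $\lambda>0$ the minimizer exists and is unique (Ravikumar et al., 2011, Lemma 3). Since the diagonal is not penalized, $\hat\Sigma=\hat\Omega^{-1}$ is a correlation matrix. The step functions $\tilde F_j$ do not define densities, so we measure the loss by $D(P\|P_{\hat\Sigma})=D(C_P\|C_{\hat\Sigma})$. Theorem 5.5 accounts for estimated marginal densities.

## 5. Theoretical Results

Our main result requires no smoothness or moment conditions.

**Theorem 5.1.** *Let $Q$ be nonparanormal and let $P$ be any law with $D(P\|Q)<\infty$. Then*
$$D(P\|P_R)\le D(C_P\|C_Q)\le K_Q\,D(P\|Q).\tag{2}$$

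The second inequality does not follow from data processing, because different maps carry $P$ and $Q$ to their copulas. Passing to copulas can increase the divergence. The next theorem shows that the full factor is needed even after the correlation matrix is refitted.

**Theorem 5.2.** *For every $\kappa>1$ and $\varepsilon>0$ there are a dimension $p$, a mixture $P$ of three Gaussians, and a Gaussian $Q=\gamma_\Sigma$ whose graph is a star, such that $\kappa(\Sigma)=\kappa$, $0<D(P\|Q)<\infty$, and*
$$D(P\|P_R)\ge(K(\kappa)-\varepsilon)\,D(P\|Q).$$

Taking independent copies multiplies both sides by the number of copies. Thus the factor cannot be reduced by allowing an additive constant.

We next turn to the estimator. Write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

**Theorem 5.3.** *There are universal constants $c_0,c_1$ with the following property. Let $P$ have continuous marginals, and let*
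$$\lambda\ge c_0\Big(\delta+\sqrt{\log(np)/n}\Big).$$
*With probability at least $1-1/n$, the following statements hold simultaneously for all nonparanormal $Q$. Here $\Omega$ is the inverse of the latent correlation matrix of $Q$, and $s$ is its number of nonzero off-diagonal entries.*

*(a) $D(P\|P_{\hat\Sigma})\le K_QD(P\|Q)+\lambda\|\Omega\|_1$.*

*(b) If $\lambda\|\Omega\|_1\le1$, then $D(P\|P_{\hat\Sigma})\le K_QD(P\|Q)+c_1\|\Omega\|_2^2\,s\lambda^2$.*

*(c) If in addition $K_QD(P\|Q)\le1$, then*
$$\|\hat\Omega-\Omega\|_F\le c_1\|\Omega\|_2\Big(\sqrt{K_QD(P\|Q)}+\|\Omega\|_2\,\lambda\sqrt s\Big).$$

In (c), the error due to misspecification carries no factor of $p$ or $s$. Part (a), Theorem 5.2 and Lemma 3.1 together settle the persistency question.

**Corollary 5.4.** *Suppose $p\le e^{n^\xi}$ with $0<\xi<1$. Take $\delta\le n^{-1/2}$ and the smallest $\lambda$ allowed in Theorem 5.3. Fix $\kappa>1$, and let $\mathcal Q_n$ consist of the nonparanormals with $K_Q\le K(\kappa)$ and $\|\Omega\|_1\le L_n$, where $L_n\to\infty$ and $L_n=o(n^{(1-\xi)/2})$. Then $P_{\hat\Sigma}$ is persistent over $\mathcal Q_n$ with factor $K(\kappa)$. No estimator of the correlation matrix, combined with the true marginals, achieves a smaller factor for all $P$.*

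Finally, Sklar's theorem splits a distribution into marginals and a copula, but the divergence does not split accordingly. When $Q$ is nonparanormal, it does so up to dimension-free factors.

**Theorem 5.5.** *Let $Q$ be nonparanormal with latent correlation matrix $\Sigma$, let $\kappa=\kappa(\Sigma)$, and let $P$ have continuous marginals. Put $H=D(C_P\|C_Q)$ and $M=\sum_jD(P_j\|Q_j)$. Then*
$$\frac{H+M}{2\kappa}\le D(P\|Q)\le\big(\sqrt H+\sqrt{2\kappa M}\big)^2.$$

The upper bound applies with copula $C_{\hat\Sigma}$ and any estimates of the marginal densities. It converts Theorem 5.3 into a bound for the resulting joint density estimate.

## 6. Examples

### 6.1 Two Gaussians

Let $p=2$, let $Q$ be standard bivariate normal with correlation $\rho\ne0$, and let $P=N(0,(1-\rho^2)I)$. Then $K=1/(1-\rho^2)$, and
$$D(P\|Q)=\tfrac12\log K,\qquad D(C_P\|C_Q)=K-1-\tfrac12\log K.$$
The ratio exceeds one, and equals $K-O(\rho^4)$ as $\rho\to0$.

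### 6.2 Kendall's tau and Spearman's rho

Under the model, the latent correlation also equals $\sin(\pi\tau/2)$ and $2\sin(\pi\rho_S/6)$. The estimators of Liu et al. (2012) and Xue and Zou (2012) rest on these identities. The corresponding population fits satisfy no bound like (2), even for $p=2$ and $\kappa=1$.

Let $P$ be uniform on $\bigcup_{i=1}^k[\frac{i-1}k,\frac ik]^2$, and let $Q$ be uniform on the unit square. Then $D(P\|Q)=\mathrm{TC}(P)=\log k$, $\tau=1-1/k$ and $\rho_S=1-1/k^2$. Both identities give a matrix $\Sigma$ whose off-diagonal entry satisfies $1-\rho\asymp k^{-2}$.

Put $t=\Phi^{-1}(1-1/k)$. A standard normal conditioned to exceed $t$ has density at most $t+1$, and hence variance at least $1/(12(t+1)^2)$. The last square alone therefore gives
$$1-R_{12}=\tfrac12\mathbb E(Z_1-Z_2)^2\gtrsim\frac1{k\log k}.$$
By (1),
$$D(P\|P_\Sigma)=\frac{1-R_{12}}{2(1-\rho)}+O(1)\gtrsim\frac k{\log k}.$$
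In contrast, $D(P\|P_R)\le\log k$.

### 6.3 Total variation

The choice of loss also matters. For fixed $\varepsilon\in(0,1)$, let $P=(1-\varepsilon)\gamma_I+\varepsilon\gamma_{4I}$, which is within $\varepsilon$ of $\gamma_I$ in total variation. By symmetry $R=I$, so $P_R$ is the product of the marginals. As $p\to\infty$, the statistic $|X|^2/p$ concentrates on $\{1,4\}$ under $P$ and at $1+3\varepsilon$ under $P_R$. The total variation distance between $P$ and $P_R$ thus tends to one.

## 7. Proofs

We use two standard facts. The first is Gaussian integration by parts: if $G\sim\gamma_\Sigma$, $u\in C^1(\mathbb R^p)$, $u(G)\in L^2$ and $\nabla u(G)\in L^1$, then
$$\mathbb E[u(G)\,\Omega G]=\mathbb E\nabla u(G).\tag{3}$$
The second is the inequality of Talagrand (1996): if $U\sim N(0,\sigma^2)$ and $T$ is nondecreasing, then
$$\mathbb E(T(U)-U)^2\le2\sigma^2D(T(U)\|U).\tag{4}$$

If $P_j\ll Q_j$ for every $j$, we may assume that $Q=\gamma_\Sigma$, for any $\Sigma$ with $C_\Sigma=C_Q$. Indeed, the monotone map carrying $Q_j$ to $N(0,\Sigma_{jj})$ is strictly increasing on a set of full measure for both $P_j$ and $Q_j$. Applying these maps changes none of the copulas or divergences involved.

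### 7.1 Proof of Theorem 5.1

We write the normal scores as the image of a Gaussian under optimal transport. Their divergence then splits into a displacement term and a Jacobian term. We show that coordinatewise transformations can save at most a fraction $1-1/K$ of each.

For $t>-1$ define
$$\psi(t)=t-\log(1+t),\qquad g(t)=t^2/\psi(t),\qquad g(0)=2.$$
For $s,t>-1$,
$$\psi(s)+\psi(t)+st=\psi(s+t+st)\ge0.\tag{5}$$
Functions of symmetric matrices are defined spectrally. The first lemma uses a weighted Cauchy–Schwarz argument of the kind familiar from proofs of Pinsker's inequality (Kemperman, 1969).

**Lemma 7.1** (Mixed matrix entries). *Let $J$ be an integrable random symmetric matrix with $I+J\succ0$. Let $e$ be a unit vector, let $a$ be any vector, and put $b=\mathbb E[e^TJa]$. If $b\ge\mathbb E[e^TJe]$, then $b>-1$ and*
$$\psi(b)\le\mathbb E[a^T\psi(J)a].$$

*Proof.* We have $1/g(t)=\int_0^1u(1+ut)^{-1}du$. By Cauchy–Schwarz,
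$$g(t)=\min\Big\{\int_0^1\eta(u)^2(1+ut)\,u\,du:\ \int_0^1\eta(u)\,u\,du=1\Big\}.$$
As a minimum of increasing affine functions, $g$ is nondecreasing and concave.

The hypothesis gives $b>-1$. Expand $e^TJa$ in an eigenbasis of $J$, and write $|t|=\sqrt{g(t)\psi(t)}$ for each eigenvalue $t$. Cauchy–Schwarz gives
$$b^2\le\mathbb E[e^Tg(J)e]\;\mathbb E[a^T\psi(J)a].$$
By Jensen's inequality and monotonicity, $\mathbb E[e^Tg(J)e]\le g(\mathbb E[e^TJe])\le g(b)$. Divide by $g(b)>0$. ∎

Identity (6) below is the standard transport formula for relative entropy (Talagrand, 1996; Cordero-Erausquin, 2002). Inequality (7) extracts from the marginal constraints the sign condition that Lemma 7.1 needs.

**Lemma 7.2** (Transport with fixed marginals). *Suppose $Z$ has a smooth positive density, $Z_j\sim N(0,\Sigma_{jj})$ for every $j$, and $D(Z\|\gamma_\Sigma)<\infty$. Then $Z$ can be realized as $G+w(G)$, where $G\sim\gamma_\Sigma$ and $w$ is $C^1$, so that $J=\nabla w(G)$ is symmetric and integrable, $I+J\succ0$, and*
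$$D(Z\|\gamma_\Sigma)=\tfrac12\mathbb E[w^T\Omega w]+\mathbb E\operatorname{tr}\psi(J),\tag{6}$$
$$\mathbb E[(J\Sigma)_{jj}\mid Z_j]\le0\quad\text{almost surely, for every }j.\tag{7}$$

*Proof.* Between two smooth positive probability densities on $\mathbb R^p$, the Brenier map is the gradient of a convex function and is a $C^1$ diffeomorphism (Cordero-Erausquin and Figalli, 2019, Corollary 5). Write the map from $\gamma_\Sigma$ to the law of $Z$ as $x+w(x)$. Then $J$ is symmetric, $I+J\succ0$, and $w(G)\in L^2$.

Let $\chi_m(x)=\chi(x/m)$, where $\chi$ is smooth, compactly supported, takes values in $[0,1]$ and equals one near the origin. Integration by parts gives
$$\mathbb E[\chi_m(G)\operatorname{tr}(I+J)]=\mathbb E[\chi_m(G)Z^T\Omega G-Z^T\nabla\chi_m(G)],$$
which is bounded in $m$. By Fatou's lemma $\operatorname{tr}(I+J)$ is integrable. Since $I+J\succ0$, so is every entry of $J$.

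By change of variables, the log density ratio of $Z$ to $\gamma_\Sigma$, evaluated at $Z$, is
$$\tfrac12w^T\Omega w+w^T\Omega G-\log\det(I+J).$$
Since $\mathbb E[w^T\Omega G]=\mathbb E\operatorname{tr}J$ by (3), this proves (6).

Now let $V$ be a convex $C^2$ function on $\mathbb R$ with $V''$ compactly supported. Apply (3) to $G$, and then to the Gaussian variable $Z_j$:
$$\mathbb E[V'(Z_j)G_j]=\mathbb E\big[V''(Z_j)\{\Sigma_{jj}+(J\Sigma)_{jj}\}\big],\qquad\mathbb E[V'(Z_j)Z_j]=\Sigma_{jj}\mathbb EV''(Z_j).$$
Subtracting and using convexity,
$$\mathbb E[V''(Z_j)(J\Sigma)_{jj}]=\mathbb E[V'(Z_j)(G_j-Z_j)]\le\mathbb EV(G_j)-\mathbb EV(Z_j)=0.$$
Here $V''$ is an arbitrary nonnegative continuous function of compact support, so (7) follows. ∎

For a coordinatewise map $T=(T_1,\dots,T_p)$, define
$$\mathcal E(T,Z)=\tfrac12\mathbb E[T(Z)^T\Omega T(Z)-Z^T\Omega Z]-\sum_j\mathbb E\log T_j'(Z_j).$$
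Let $\kappa=\kappa(\Sigma)$ and $r=(\kappa-1)/(\kappa+1)$, so that $1-r^2=1/K(\kappa)$.

**Lemma 7.3** (Gain from coordinatewise maps). *Suppose $Z_j\sim N(0,\Sigma_{jj})$ for every $j$ and $D(Z\|\gamma_\Sigma)<\infty$. If each $T_j$ is $C^1$, with derivative bounded between two positive constants, then*
$$\mathcal E(T,Z)\ge-r^2D(Z\|\gamma_\Sigma).\tag{8}$$

*Proof.* Assume first that $Z$ has a smooth positive density, and use Lemma 7.2. Put $v=T(Z)-Z$ and $v_j'=T_j'(Z_j)-1$. Then
$$\mathcal E(T,Z)=\mathbb E[v^T\Omega Z]+\tfrac12\mathbb E[v^T\Omega v]-\sum_j\mathbb E\log(1+v_j').$$
Let
$$\alpha=\frac2{\lambda_{\min}(\Sigma)+\lambda_{\max}(\Sigma)},\qquad S=I-\alpha\Sigma.$$
The matrix $S$ commutes with $\Omega$, satisfies $\|S\|_2=r$, and gives the decomposition
$$\Omega Z=\alpha Z+S\Omega G+\Omega Sw.$$
Define $b_j=\mathbb E[e_j^TJSe_j\mid Z_j]$, where $e_j$ is the $j$th coordinate vector. The gradient of $v_j$ with respect to $G$ is $v_j'(I+J)e_j$, which is integrable. Applying (3) to $Z_j$ and to $G$ gives
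$$\alpha\,\mathbb E[v^TZ]=\sum_j\alpha\Sigma_{jj}\mathbb Ev_j',\qquad\mathbb E[v^TS\Omega G]=\sum_j\mathbb E[v_j'(S_{jj}+b_j)].$$
Because $\alpha\Sigma_{jj}+S_{jj}=1$, we obtain
$$\mathcal E(T,Z)=\mathbb E\big[v^T\Omega Sw+\tfrac12v^T\Omega v\big]+\sum_j\mathbb E\big[\psi(v_j')+v_j'b_j\big].\tag{9}$$

Completing the square shows that the first term of (9) is at least
$$-\tfrac12\mathbb E[w^TS\Omega Sw]\ge-\tfrac{r^2}2\,\mathbb E[w^T\Omega w].$$

For the second term, (7) gives
$$b_j=\mathbb E[J_{jj}\mid Z_j]-\alpha\,\mathbb E[(J\Sigma)_{jj}\mid Z_j]\ge\mathbb E[J_{jj}\mid Z_j].$$
Apply Lemma 7.1 conditionally on $Z_j$, with $e=e_j$ and $a=Se_j$. It gives $b_j>-1$ and $\psi(b_j)\le\mathbb E[(S\psi(J)S)_{jj}\mid Z_j]$. By (5), and since $\psi(J)\succeq0$, the second term of (9) is at least
$$-\sum_j\mathbb E\psi(b_j)\ge-\mathbb E\operatorname{tr}\big(S^2\psi(J)\big)\ge-r^2\,\mathbb E\operatorname{tr}\psi(J).$$
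Adding the two bounds and using (6) proves (8).

For general $Z$, let $Z^t=\sqrt{1-t}\,Z+\sqrt t\,G'$, with $G'\sim\gamma_\Sigma$ independent of $Z$. This vector has a smooth positive density and the same marginals as $Z$. By data processing, $D(Z^t\|\gamma_\Sigma)\le D(Z\|\gamma_\Sigma)$. The logarithmic terms of $\mathcal E(T,Z^t)$ do not depend on $t$, and the quadratic terms converge as $t\downarrow0$ because $T$ is Lipschitz. ∎

*Proof of Theorem 5.1.* Take $Q=\gamma_\Sigma$ and $X\sim P$. Since $D(P\|Q)<\infty$, the vector $X$ has finite second moments, and $X$ and its coordinates have finite entropies. Put $\sigma_j^2=\Sigma_{jj}$ and
$$Z_j=\sigma_j\Phi^{-1}(F_j(X_j)),\qquad T_j(z)=F_j^{-1}(\Phi(z/\sigma_j)).$$
Then $X=T(Z)$ almost surely, and $D(Z\|\gamma_\Sigma)=D(C_P\|C_Q)$.

Let $T_j'$ be the almost everywhere derivative of the monotone function $T_j$. As $X_j$ has a density, we may differentiate $F_j(T_j(z))=\Phi(z/\sigma_j)$ almost everywhere, obtaining $\mathbb E\log T_j'(Z_j)=h(X_j)-h(Z_j)$. The vectors $X$ and $Z$ have the same finite total correlation, so $h(X)-h(Z)=\sum_j\{h(X_j)-h(Z_j)\}$. Hence $D(Z\|\gamma_\Sigma)<\infty$ and
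$$D(X\|\gamma_\Sigma)-D(Z\|\gamma_\Sigma)=\mathcal E(T,Z).\tag{10}$$

It remains to extend (8) to this $T$. Let $T_j^m$ be $T_j$ truncated to $[-m,m]$. For $0<a<1$ and $\varepsilon>0$, set
$$\tilde T_j(z)=\varepsilon z+\mathbb E\,T_j^m\big(az+\sqrt{1-a^2}\,U\big),\qquad U\sim N(0,\sigma_j^2).$$
These maps satisfy the hypotheses of Lemma 7.3. Fatou's lemma, applied to difference quotients, gives
$$\tilde T_j'(z)\ge a\,\mathbb E\big[\varepsilon+(T_j^m)'(az+\sqrt{1-a^2}\,U)\big].$$
By Jensen's inequality,
$$\mathbb E\log\tilde T_j'(Z_j)\ge\log a+\mathbb E\log\big(\varepsilon+T_j'(Z_j)\mathbf 1\{|X_j|<m\}\big).$$
Let $a\uparrow1$, then $m\uparrow\infty$, then $\varepsilon\downarrow0$. The right side tends to $\mathbb E\log T_j'(Z_j)$ by monotone convergence, and $\tilde T(Z)\to T(Z)$ in $L^2$. So (8) holds for $T$.

Combining (8) and (10) gives $D(P\|Q)\ge(1-r^2)D(C_P\|C_Q)$. Taking the infimum of $K(\kappa(\Sigma))$ over the admissible $\Sigma$ proves the second inequality in (2). The first is Lemma 3.1. ∎

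### 7.2 Proof of Theorem 5.2

The example is a Gaussian star subject to a rare shift of all its variables. Let $r=(\kappa-1)/(\kappa+1)$ and $K=K(\kappa)$. Index the coordinates by $0,1,\dots,q$, and put
$$\nu=q^{-1/2}(1,\dots,1)^T\in\mathbb R^q,\qquad\Omega=\begin{pmatrix}1&-r\nu^T\\-r\nu&I_q\end{pmatrix}.$$
The extreme eigenvalues of $\Omega$ are $1\pm r$, so $\kappa(\Sigma)=\kappa$.

If $G\sim Q=\gamma_\Sigma$, then $G_0\sim N(0,K)$, and the variables $G_k-rG_0/\sqrt q$, $k\ge1$, are standard normals independent of each other and of $G_0$. Thus $G_k$ has variance $\sigma^2=1+Kr^2/q$. The linear form
$$\ell(x)=q^{-1/2}\sum_{k\ge1}x_k-rx_0$$
satisfies $\ell(G)\sim N(0,1)$.

Fix $u\in(0,1)$ and put $m=u/q$. Independently of $G$, let $\zeta$ equal $\pm\sqrt q$ with probability $m/2$ each, and zero otherwise. Let $P$ be the law of
$$X=G+\zeta d,\qquad d=(r,\nu^T)^T.$$
Then $P\ne Q$. Since $\mathbb E\zeta^2=u$ and $d^T\Omega d=1-r^2$, convexity of the divergence gives
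$$D(P\|Q)\le\frac u{2K}.\tag{11}$$

Let $Z$ be the normal scores of $X$, scaled to have the marginals of $G$, and put $W=\ell(Z)$. Then
$$W-\ell(G)-\zeta=q^{-1/2}\sum_{k\ge1}(Z_k-X_k)-r(Z_0-G_0).\tag{12}$$
We show that both terms on the right vanish in $L^2$ as $q\to\infty$.

For $k\ge1$, the variable $X_k$ is $G_k$ shifted by $\pm1$ with total probability $m$. Bounding $D$ by the $\chi^2$ divergence gives
$$D(X_k\|G_k)\le m^2\{\cosh(\sigma^{-2})-1\}\le m^2.$$
By (4), the first term of (12) has $L^2$ norm at most $\sigma m\sqrt{2q}$, which tends to zero.

The distribution function of $X_0$ is uniformly within $m$ of that of $N(0,K)$, and $X_0=G_0$ with probability $1-m$. Hence $Z_0-G_0\to0$ in probability. Both variables have law $N(0,K)$, so the convergence also holds in $L^2$.

It follows that $\mathbb EW^2\to1+u$. On the other hand $\zeta\to0$ in probability, so $W$ converges in law to $N(0,1)$. If $\mu$ is the standard Laplace law, then
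$$h(W)=\log2+\mathbb E|W|-D(W\|\mu).$$
Uniform integrability of $|W|$ and lower semicontinuity of the divergence give $\limsup_qh(W)\le\frac12\log(2\pi e)$. By data processing,
$$D(P\|P_R)=D(Z\|\gamma_{\operatorname{Cov}Z})\ge D\big(W\|N(0,\mathbb EW^2)\big)=\tfrac12\log(2\pi e\,\mathbb EW^2)-h(W).$$
Together with (11), this yields
$$\liminf_{q\to\infty}\frac{D(P\|P_R)}{D(P\|Q)}\ge K\,\frac{\log(1+u)}u.$$
Choose $u$ small and then $q$ large. ∎

### 7.3 Proof of Theorem 5.3

We first bound the error of $\hat R$ using only the marginal normality of the scores. Finer comparisons are available when the model is correct (Zhao, 2026). Here $\lesssim$ hides universal constants.

**Lemma 7.4.** *With probability at least $1-1/n$,*
$$\max_{j,k}|\hat R_{jk}-R_{jk}|\lesssim\delta+\epsilon_n,\qquad\epsilon_n=\sqrt{\log(np)/n}.$$

*Proof.* Correlations lie in $[-1,1]$, so we may assume that $\delta+\epsilon_n$ is less than a small constant. Let $\chi$ be truncation to $[-t,t]$, where $t=\Phi^{-1}(1-\delta)\le\sqrt{2\log n}$. The rearrangement inequality and (3) give
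$$|\mathbb E\chi(Z_j)\chi(Z_k)-R_{jk}|\le2\,\mathbb E[(|Z_1|-t)_+|Z_1|]=4\delta.$$
The variables $\chi(Z_j)$ are centered, and they and their pairwise products have bounded subexponential norms. By Bernstein's inequality and a union bound, with probability at least $1-1/(2n)$ all their sample first and second moments are within $O(\epsilon_n)$ of their expectations.

In increasing order, the estimated scores of each variable are $a_i=\chi(\Phi^{-1}(i/n))$, $1\le i\le n$. Put $a_0=-t$. The Euclidean distance between the estimated scores and the truncated true scores of variable $j$ is
$$d_j=\Big(\sum_i\{a_i-\chi(Z_{(i),j})\}^2\Big)^{1/2},$$
where $Z_{(i),j}$ are the order statistics. Let $\mu_n$ be the empirical law of these $n$ standard normals, and let $W_2$ denote the quadratic Wasserstein distance. Comparing quantile functions,
$$d_j\le\sqrt n\,W_2(\mu_n,N(0,1))+\Big(\sum_i(a_i-a_{i-1})^2\Big)^{1/2}\le\sqrt n\,W_2(\mu_n,N(0,1))+2t.$$
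Bobkov and Ledoux (2019, Corollary 6.14) show that $\mathbb EW_2^2(\mu_n,N(0,1))\lesssim(\log\log n)/n$. Hence $\mathbb Ed_j\lesssim\sqrt{\log n}$.

Sorting and truncation are contractions, so $d_j$ is a 1-Lipschitz function of $n$ independent standard normals. Gaussian concentration gives $\max_jd_j\lesssim\sqrt n\,\epsilon_n$ with probability at least $1-1/(2n)$.

On both events, Cauchy–Schwarz shows that the sample covariance of the estimated scores is entrywise within $O(\delta+\epsilon_n)$ of $R$. Scaling to unit diagonal preserves this order. ∎

*Proof of Theorem 5.3.* The remaining argument is the usual convex analysis of the graphical lasso (compare Rothman et al., 2008). Choose $c_0$ so that $\max_{j,k}|\hat R_{jk}-R_{jk}|\le\lambda$ on the event of Lemma 7.4. We may assume $D(P\|Q)<\infty$. Put
$$\Delta=\hat\Omega-\Omega,\qquad B=\operatorname{tr}(\hat\Sigma\Omega)-p-\log\det(\hat\Sigma\Omega)\ge0.$$
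The optimality condition is $\hat R-\hat\Sigma+\lambda\Gamma=0$, where $\Gamma$ is a subgradient of $\|\cdot\|_1$ at $\hat\Omega$. By (1), and since $R-\hat R$ has zero diagonal,
$$\begin{aligned}2D(P\|P_{\hat\Sigma})-2D(C_P\|C_Q)+B&=\operatorname{tr}\{(R-\hat\Sigma)\Delta\}\\&\le\lambda\big(\|\Delta\|_1+\|\Omega\|_1-\|\hat\Omega\|_1\big)\\&\le2\lambda\sum_{j\ne k}\min(|\Delta_{jk}|,|\Omega_{jk}|).\end{aligned}$$
Theorem 5.1 now gives
$$2D(P\|P_{\hat\Sigma})+B\le2K_QD(P\|Q)+2\lambda\min\big(\|\Omega\|_1,\sqrt s\,\|\Delta\|_F\big),\tag{13}$$
which proves (a).

Let $\mu_i$ be the eigenvalues of $\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}$. Then
$$B=\sum_i(\mu_i^{-1}-1+\log\mu_i)\ge\sum_i\frac{(\mu_i-1)^2}{2\max(1,\mu_i)^2}.$$
If $B\le4$, then every $\mu_i\le e^5$, and so
$$B\ge c\,\|\Delta\|_F^2/\|\Omega\|_2^2,\qquad c=e^{-10}/2.\tag{14}$$

Suppose $\lambda\|\Omega\|_1\le1$. If $B>4$, then (13) gives (b) with no remainder. Otherwise (14) gives $2\lambda\sqrt s\,\|\Delta\|_F-B\le s\lambda^2\|\Omega\|_2^2/c$, and (b) follows.

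Under the hypotheses of (c), inequality (13) forces $B\le4$. Hence
$$c\,\|\Delta\|_F^2/\|\Omega\|_2^2\le2K_QD(P\|Q)+2\lambda\sqrt s\,\|\Delta\|_F.$$
Solving this quadratic inequality proves (c). ∎

### 7.4 Proof of Theorem 5.5

We use the entropic Brascamp–Lieb inequality for Gaussian measure (Carlen and Cordero-Erausquin, 2009; Lehec, 2013). If $U\sim\gamma_I$, the $\Pi_j$ are orthogonal projections and $\beta_j\ge0$, then every random vector $Y$ satisfies
$$\sum_j\beta_jD(\Pi_jY\|\Pi_jU)\le\Big\|\sum_j\beta_j\Pi_j\Big\|_2\,D(Y\|U).\tag{15}$$
This is usually stated for $\sum_j\beta_j\Pi_j=I$. The general case follows by rescaling and adding rank-one projections.

For both bounds we may assume $P_j\ll Q_j$ for all $j$, since otherwise $M=D(P\|Q)=\infty$. So take $Q=\gamma_\Sigma$ and $X\sim P$. As $\Sigma$ is a correlation matrix, both $\|\Sigma\|_2$ and $\|\Omega\|_2$ lie in $[1,\kappa]$.

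The vectors $a_j=\Sigma^{1/2}e_j$ have unit length, and $\sum_ja_ja_j^T=\Sigma$. Applied to $Y=\Omega^{1/2}X$, inequality (15) gives $M\le\kappa D(P\|Q)$. Theorem 5.1 gives $H\le\kappa D(P\|Q)$, because $K(\kappa)\le\kappa$. This proves the lower bound.

For the upper bound, assume $H,M<\infty$. Let $Z$ be the normal scores of $X$, and put $v=X-Z$ and $A=\Omega-I$. Since $D(X\|\gamma_I)=\mathrm{TC}(P)+M$ and $D(Z\|\gamma_I)=\mathrm{TC}(P)$,
$$D(P\|Q)=H+M+\tfrac12\mathbb E[v^TAv]+\mathbb E[v^TAZ].\tag{16}$$
By (4), $\mathbb E|v|^2\le2M$. Hence $M+\frac12\mathbb E[v^TAv]\le\kappa M$.

Under $\gamma_\Sigma$, the variable $(Ax)_j$ is independent of $x_j$ and has variance $\beta_j=\Omega_{jj}-1$. It vanishes if $\beta_j=0$. Let $\Pi_j$ project onto the span of the orthogonal vectors $a_j$ and $Aa_j$. Then
$$\sum_j\beta_j\Pi_j=\sum_j\beta_ja_ja_j^T+A\Sigma A\preceq(\|\Omega\|_2-1)\Sigma+(\Omega-2I+\Sigma)\preceq2\kappa I.$$
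Put $m_j=\mathbb E[(AZ)_j\mid Z_j]$ and $Y=\Omega^{1/2}Z$. A law with mean $m$ has divergence at least $m^2/(2\beta)$ from $N(0,\beta)$. The chain rule and (15) therefore give
$$\sum_j\mathbb Em_j^2\le2\sum_j\beta_jD(\Pi_jY\|\Pi_jU)\le4\kappa H.$$
Since $v_j$ is a function of $Z_j$,
$$\mathbb E[v^TAZ]=\sum_j\mathbb E[v_jm_j]\le\sqrt{8\kappa MH}.$$
Substituting into (16) completes the proof. ∎

## 8. Concluding Remarks

Choosing the transformations of a nonparanormal one variable at a time costs at most the Kantorovich factor in Kullback–Leibler loss, whatever the dimension and the true distribution. No method that keeps the true marginals can guarantee less. This limits what can be gained from the nonconvex joint likelihood: against competitors with $\kappa\le2$, for example, the normal-scores fit loses at most $12.5\%$ more. It also distinguishes normal scores from Kendall's and Spearman's correlations, which have the same target under the model but no such guarantee outside it.

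The extremal examples have growing dimension, and we have not determined the best constant for a fixed $p$ or a fixed $\Sigma$. We also do not know whether the copula inequality in (2) holds with the same constant when $Q$ has density $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$.

## References

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS* **261**, no. 1259.

Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis* **19** 373–405.

Chen, S. S. and Gopinath, R. A. (2000). Gaussianization. *Advances in Neural Information Processing Systems* **13**.

Chen, X. and Fan, Y. (2006). Estimation and model selection of semiparametric copula-based multivariate dynamic models under copula misspecification. *Journal of Econometrics* **135** 125–154.

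Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis* **161** 257–269.

Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. *Discrete and Continuous Dynamical Systems* **39** 7101–7112. Numbering as in arXiv:1902.07621.

Giordani, P., Mun, X. and Kohn, R. (2009). Flexible multivariate density estimation with marginal adaptation. arXiv:0901.0225.

Hothorn, T. (2024). On nonparanormal likelihoods. arXiv:2408.17346.

Kemperman, J. H. B. (1969). On the optimum rate of transmitting information. *Annals of Mathematical Statistics* **40** 2156–2177.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* **3** 55–77.

Ko, V. and Hjort, N. L. (2019). Model robust inference with two-stage maximum likelihood estimation for copulas. *Journal of Multivariate Analysis* **171** 362–381.

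Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'IHP, Probabilités et Statistiques* **49** 885–899.

Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics* **40** 2293–2326.

Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. arXiv:0903.0649.

Magness, T. A. and McGuire, J. B. (1962). Comparison of least squares and minimum variance estimates of regression parameters. *Annals of Mathematical Statistics* **33** 462–470.

Mai, Q., He, D. and Zou, H. (2023). Coordinatewise Gaussianization: theories and applications. *Journal of the American Statistical Association* **118** 2329–2343.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* **5** 935–980.

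Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics* **2** 494–515.

Sei, T. and Matsumoto, K. (2019). Properties of divergence for semiparametric copula models. Technical Report METR 2019-11, University of Tokyo.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6** 587–600.

Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Annals of Statistics* **40** 2541–2571.

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.
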